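# Sharp thresholds for computing α-approximating solutions of quasivariational inequalities defined by bifunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the metric characterizations of α-well-posedness can be made effective. We consider quasivariational inequalities in a Hilbert space whose constraint set is the unit ball around the current point and which have a solution in a known unit ball. The bifunction is continuous, odd, positively homogeneous, strongly monotone with modulus 1 and Lipschitz with constant κ. These problems are α-well-posed with a modulus that depends on neither κ nor the dimension. A query returns the values of the bifunction at one point in all directions. We prove that the number of queries needed for a fixed small accuracy is bounded independently of the dimension if and only if κ < √2. It is polynomial in the dimension for deterministic algorithms if and only if κ ≤ √2, and for randomized algorithms if and only if κ ≤ 2. Beyond the last two thresholds the respective numbers are exponential.

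**AMS subject classifications:** 49J40, 49K40, 68Q17, 90C60

**Key words:** Quasivariational inequalities, α-well-posedness, bifunctions, query complexity, lower bounds

## 1. Introduction

A problem is well-posed when its approximate solutions converge to its exact solution. For variational inequalities, the notion of α-well-posedness [5, 11] was modelled on the regularized gap function and the descent method of Fukushima [7]. Fang and Hu [6] studied well-posedness for the variational inequalities defined by bifunctions of Lalitha and Mehta [10]. Hu, Fang and Huang [9] then treated parametric quasivariational inequalities whose bifunction is positively homogeneous of degree $\rho\in(0,2)$ in the direction, with no convexity in that variable. They characterized α-well-posedness by the shrinking of the sets of α-approximating solutions. Given the numerical origin of the notion, one would like to strengthen this to a method for finding a point of these sets, at least when they shrink at a known rate.

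For a strongly monotone Lipschitz operator on a Hilbert space such methods are classical. For every condition number κ they converge linearly at a rate independent of the dimension; see [14]. Descent methods are also available for equilibrium and quasi-equilibrium problems that are convex in the second argument [3, 4]. However, a continuous, monotone and subodd bifunction on the whole space is odd in the direction, and an odd convex function is linear. In this setting, therefore, convexity leads back to operators.

Exponential query lower bounds are known for Brouwer fixed points [8], for Minty solutions of nonmonotone variational inequalities [1, Proposition 6.10] and for nonconvex-nonconcave min-max problems [2]. These results do not concern monotone problems. We know of no earlier bound of this kind for the strongly monotone bifunctions considered below.

In this paper we show that, for bifunctions, the answer changes at the two condition numbers $\sqrt2$ and $2$. For the class and the queries defined in Section 2, the number of queries needed to locate the solution in dimension $n$ within a fixed distance $r\le1/2$ is as follows. The constants may depend on κ and $r$.

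| Condition number | Deterministic | Randomized |
|---|---|---|
| $1\le\kappa<\sqrt2$ | $O(1)$ | $O(1)$ |
| $\kappa=\sqrt2$ | unbounded, $O(n)$ | unbounded, $O(n)$ |
| $\sqrt2<\kappa<2$ | $e^{\Theta(n)}$ | $\Theta(n)$ |
| $\kappa=2$ | $e^{\Theta(n)}$ | $\Omega(n)$, $O(n\ln n)$ |
| $\kappa>2$ | $e^{\Theta(n)}$ | $e^{\Theta(n)}$ |

In infinite dimensions both numbers are of exact order $(\sqrt2-\kappa)^{-1}$ as $\kappa\uparrow\sqrt2$, and both are infinite for $\kappa\ge\sqrt2$. Every problem in the class satisfies the hypotheses of Theorems 1–4 of [9], with one common modulus of well-posedness. So those theorems have no efficient algorithmic counterpart in general, and the table shows for which κ they have one.

We use several standard ideas: resisting oracles [13], Yao's averaging principle [16], the hiding of a solution in a nearly orthogonal direction (compare [15]), and McShane's extension formula [12]. The value $\sqrt2$ comes from the geometry in Theorem 1 and Lemma 5, and the value $2$ from that in Theorem 2 and Lemma 6.

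## 2. Preliminaries and notations

We fix $\alpha\ge0$, $0<\rho<2$ and $\kappa\ge1$, and put $\sigma=\sqrt{\kappa^2-1}$. Let $X$ be a real Hilbert space of dimension $n\in\{1,2,\dots,\infty\}$, with closed unit ball $B$ and unit sphere $\Sigma$. We write $B(x,t)=x+tB$.

**Definition 1.** *The class $\mathcal F_\kappa$ consists of the continuous functions $f:X\times\Sigma\to\mathbb R$ such that, for all $x,y\in X$, $e\in\Sigma$ and $t\ge0$,*

*(i) $f(x,-e)=-f(x,e)$;*

*(ii) $f(x+te,e)-f(x,e)\ge t$;*

*(iii) $|f(x,e)-f(y,e)|\le\kappa\|x-y\|$;*

*and such that $f(x_f,\cdot)=0$ for some $x_f\in B$.*

For $f(x,e)=\langle F(x),e\rangle$, conditions (ii) and (iii) say exactly that $F$ is 1-strongly monotone and κ-Lipschitz. In general they give

$$\|x-x_f\|\le G(x):=\sup_{e\in\Sigma}f(x,e)\le\kappa\|x-x_f\|. \tag{1}$$

In particular $x_f$ is unique.

Given $f\in\mathcal F_\kappa$ and a parameter $p\in X$, put

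$$S(p,x)=x+B,\qquad h(p,x,d)=\|d\|^\rho f\big(x-p,\,d/\|d\|\big),\qquad h(p,x,0)=0.$$

The Stampacchia and Minty problems of [9] are

$$SQVI_p(h,S):\ \text{find }x\in S(p,x)\text{ with }h(p,x,x-y)\le0,\ \forall y\in S(p,x),$$
$$MQVI_p(h,S):\ \text{find }x\in S(p,x)\text{ with }h(p,y,x-y)\le0,\ \forall y\in S(p,x).$$

The function $h$ is continuous. It is odd and positively homogeneous of degree ρ in $d$, and

$$h(p,x,y-x)+h(p,y,x-y)\le-\|x-y\|^{1+\rho}. \tag{2}$$

Hence it is subodd and pseudomonotone. The map $S$ is convex-valued, $(s,w)$-closed, $(s,s)$-lower semicontinuous and $(s,w)$-subcontinuous. These are the hypotheses of [9, Theorems 1–4].

The set $T^S_p(\delta,\epsilon)$ of α-approximating solutions consists of the points $x$ such that, for some $p'\in B(p,\delta)$,

$$h(p',x,x-y)\le\frac\alpha2\|x-y\|^2+\epsilon,\quad\forall y\in S(p',x).$$

The set $T^M_p(\delta,\epsilon)$ is defined with $h(p',y,x-y)$ on the left. We omit the feasibility tolerance of [9], since $x\in S(p',x)$ always holds.

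**Lemma 1.** *Let $f\in\mathcal F_\kappa$, $\delta\ge0$, $0<\epsilon\le1$ and $\omega(\epsilon)=\sqrt\epsilon+(1+\alpha/2)\epsilon^{1-\rho/2}$. Then*

$$B(p+x_f,\epsilon/\kappa)\subset T^S_p(\delta,\epsilon)\subset T^M_p(\delta,\epsilon)\subset B(p+x_f,\delta+\omega(\epsilon)).$$

*Consequently, both families of problems are α-well-posed, with solution $p+x_f$.*

**Proof.** The first inclusion follows from (1), and the second from (2) and oddness. Let $x\in T^M_p(\delta,\epsilon)$, with corresponding parameter $p'$. Write $x-p'-x_f=se$ with $s\ge0$ and $e\in\Sigma$. If $s>\sqrt\epsilon$, take $y=x-\sqrt\epsilon\,e$. By (ii),

$$\epsilon^{\rho/2}(s-\sqrt\epsilon)\le h(p',y,x-y)\le(1+\alpha/2)\epsilon.$$

Thus $s\le\omega(\epsilon)$ in every case. Finally, $p+x_f$ solves both problems. The last inclusion gives its uniqueness and the convergence of all α-approximating sequences. □

**Definition 2.** *A query at $x\in X$ returns the whole function $f(x,\cdot)$. A deterministic algorithm chooses each query, and finally its output, as an arbitrary function of the earlier answers. A randomized algorithm is a random choice of a deterministic one.*

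*For $0<r\le1/2$, let $D_n(\kappa,r)$ be the least $q$ such that some deterministic algorithm with at most $q$ queries outputs a point of $B(x_f,r)$ for every $f\in\mathcal F_\kappa$. Define $R_n(\kappa,r)$ likewise for randomized algorithms that succeed with probability at least $2/3$ for every $f$. The value is $\infty$ if there is no such $q$.*

Clearly $R_n\le D_n$, and both are nondecreasing in κ and nonincreasing in $r$. By averaging [16], $R_n>q$ as soon as there is a finitely supported distribution on $\mathcal F_\kappa$ under which every deterministic algorithm with $q$ queries succeeds with probability less than $2/3$.

**Remark 1.** *By Lemma 1, an upper bound with $r\le\epsilon/\kappa$ applies to finding a point of $T^S_0(0,\epsilon)$ or of $T^M_0(0,\epsilon)$. A lower bound with $r=1/2$ applies to both tasks whenever $\omega(\epsilon)\le1/2$.*

*One query determines the regularized gap $\sup_{y\in S(0,x)}\{h(0,x,x-y)-\frac\alpha2\|x-y\|^2\}$ and all its maximizers. So the lower bounds also cover methods that solve this subproblem exactly at unit cost. Computation between queries is not counted.*

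We next describe how the hard problems will be built. For $e\in\Sigma$ put

$$C_e=\{g\in X:\|g\|\le\kappa,\ \langle g,e\rangle\ge1\},\qquad N_e(v)=\max_{g\in C_e}\langle g,v\rangle .$$

The function $N_e$ is sublinear and κ-Lipschitz, and it satisfies $N_{-e}(v)=N_e(-v)$ and $N_e(-e)=-1$. There is an orthogonal map at distance $\|e-e'\|$ from the identity that takes $e$ to $e'$, and hence $C_e$ to $C_{e'}$. Therefore

$$|N_e(v)-N_{e'}(v)|\le\kappa\|v\|\,\|e-e'\|. \tag{3}$$

**Definition 3.** *A continuous function $f:X\times\Sigma\to\mathbb R$ is called admissible if it is odd in $e$ and*

$$f(x,e)-f(y,e)\le N_e(x-y),\quad\forall x,y\in X,\ e\in\Sigma. \tag{4}$$

*For $u\in X$, let $(\Pi_uf)(x,e)$ be the point nearest to $f(x,e)$ in the interval*

$$I_u(x,e)=[-N_e(u-x),\,N_e(x-u)].$$

*Two points $u,u'$ are called compatible at $x$ if $I_u(x,e)\cap I_{u'}(x,e)\ne\emptyset$ for all $e\in\Sigma$.*

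**Lemma 2.** *If $f$ is admissible and $u\in B$, then $\Pi_uf$ is admissible and belongs to $\mathcal F_\kappa$, with solution $u$.*

**Proof.** Both endpoints of $I_u$ are continuous by (3) and satisfy (4) by subadditivity. These properties are preserved by maxima and minima. Oddness is preserved because $I_u(x,-e)=-I_u(x,e)$. Inequality (4) implies (iii), and it implies (ii) because $N_e(-te)=-t$. Finally, $I_u(u,e)=\{0\}$. □

The function $\iota(x,e)=\langle x,e\rangle$ is admissible, since $e\in C_e$. Thus every list $(u_1,\dots,u_M)$ of points of $B$ defines a function

$$f=\Pi_{u_M}\cdots\Pi_{u_1}\iota\in\mathcal F_\kappa,\qquad x_f=u_M. \tag{5}$$

**Lemma 3.** *If the points of a final segment of the list are pairwise compatible at $x$, then permuting them does not change $f(x,\cdot)$ in (5).*

**Proof.** Finitely many pairwise intersecting compact intervals have a common point. The composition of the projections onto such intervals, in any order, is the projection onto their intersection. □

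The last lemma of this section is standard.

**Lemma 4.** *Let $n<\infty$ and $0<\theta\le1/10$. There is a set $U\subset\Sigma$ of $M=\lfloor\exp(\theta^4n/16)\rfloor$ points such that $|\langle u,u'\rangle|\le\theta^2/2$, and hence $\|u-u'\|>1$, for distinct $u,u'\in U$. For every $x\in X$, the set*

$$U_x=\{u\in U:|\langle x,u\rangle|>\theta\|x\|\}$$

*has at most $L=2/\theta^2$ elements.*

**Proof.** Choose $M$ independent uniform points of $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, the probability that some pair violates the bound is at most $M(M-1)\exp(-\theta^4n/8)<1$.

Suppose that $|U_x|=k>0$. Summing the elements of $U_x$ with suitable signs and pairing with $x$ gives $k^2\theta^2\le k+k^2\theta^2/2$. Hence $k\le L$. □

## 3. Upper bounds for the number of queries

This section gives three algorithms. The first rests on the fact that, for $\kappa\le\sqrt2$, the directions towards any two possible solutions form an angle of at most $\pi/2$. An estimate of Jung's type then yields a descent direction common to all of them.

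**Theorem 1.** *Let $\kappa\le\sqrt2$ and $\gamma=\max\{2\kappa^{-2}-1,\ (n+1)^{-1}\}$, where $(n+1)^{-1}=0$ for $n=\infty$. If $\gamma>0$, then*

$$D_n(\kappa,r)\le\lceil3\gamma^{-1}\ln(1/r)\rceil .$$

**Proof.** Query a point $x$. If $G(x)=0$, then $x=x_f$. Otherwise put $v=x-x_f$ and $d=\|v\|$. The answer determines the set

$$W=\{w\in\Sigma: f(x,e)>0\text{ for all }e\in\Sigma\text{ with }\langle e,w\rangle>\sigma/\kappa\}.$$

We claim that $v/d\in W$. Let $a=\langle e,v/d\rangle>\sigma/\kappa$ and $t=d/a$. Then $\|v-te\|=t\sqrt{1-a^2}<t/\kappa$, and so

$$f(x,e)\ge f(x_f+te,e)-\kappa\|v-te\|>0.$$

For distinct $w,w'\in W$ put $e=(w-w')/\|w-w'\|$. Then $\langle e,w\rangle=\langle-e,w'\rangle=\|w-w'\|/2$. Since $f(x,e)$ and $f(x,-e)$ cannot both be positive, $\|w-w'\|\le2\sigma/\kappa$. This means that $\langle w,w'\rangle\ge c:=2\kappa^{-2}-1\ge0$. Hence every convex combination of points of $W$ satisfies

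$$\Big\|\sum\lambda_iw_i\Big\|^2\ge c+(1-c)\sum\lambda_i^2 .$$

For finite $n$, Carathéodory's theorem allows us to use at most $n+1$ terms. So the point $z$ of least norm in the closed convex hull of $W$ satisfies $\langle z,v/d\rangle\ge\|z\|^2\ge\gamma$.

Put $s=G(x)/\kappa$, so that $d/\kappa\le s\le d$ by (1), and let the next point be $x-sz$. Then

$$\|v-sz\|^2\le d^2-(2sd-s^2)\|z\|^2\le(1-\gamma/\kappa)d^2 .$$

Starting from $x=0$ and using $2\kappa\le3$, we obtain the bound. □

The second algorithm eliminates candidates by means of a random pivot. For $\kappa<2$, two distant candidates cannot each survive a query at the other. At $\kappa=2$ we also need a small random displacement.

**Theorem 2.** *Let $n<\infty$ and $\kappa\le2$. There is an absolute constant $C$ such that*

$$R_n(\kappa,r)\le Cn\ln\frac{\min\{n,(2-\kappa)^{-1}\}}{r},$$

*where the minimum is $n$ when $\kappa=2$.*

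**Proof.** We use either of the following choices of a mesh ν and a random vector ξ:

(a) for $\kappa<2$, take $\nu=(2-\kappa)r/20$ and $\xi=0$;

(b) for $\kappa\le2$, take $\nu=r^2/(2000n)$ and $\xi=\eta\zeta$, where $\eta=r/(24n)$ and ζ is uniform in $\{\pm1\}^n$.

In both cases $\nu\le r/8$ and $\|\xi\|\le r/8$. Start with a ν-net $A\subset B$ of $B$ having at most $(3/\nu)^n$ points. In each round choose $u\in A$ uniformly, draw ξ independently, and query $x=u+\xi$.

If $G(x)\le r$, output $x$, which is correct by (1), and delete all of $A$. Otherwise delete every $u'\in A$ with $\|x-u'\|\le r/2-\nu$, and every other $u'\in A$ with

$$f\Big(x,\frac{x-u'}{\|x-u'\|}\Big)<\|x-u'\|-2\nu .$$

Step I: A point $u'$ within distance ν of $x_f$ is not deleted before the algorithm stops. The first rule spares it because $G(x)>r$ implies $\|x-x_f\|>r/2$. The second rule spares it by (ii), because $|f(u',\cdot)|\le2\nu$.

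Step II: Let $\pi(u,u')$ be the probability that the query at $u+\xi$ deletes $u'$. We show that

$$\pi(u,u')+\pi(u',u)\ge3/32,\quad\forall u,u'\in A. \tag{6}$$

Put $w=u-u'$. If $\|w\|\le r/4$, then $\pi(u,u')=1$ by the first rule. Let $\|w\|>r/4$. Suppose that $u'$ survives the query at $u+\xi$ and that $u$ survives the query at $u'-\xi$. With $e=(w+\xi)/\|w+\xi\|$, we get

$$2\|w+\xi\|-4\nu\le f(u+\xi,e)-f(u'-\xi,e)\le\kappa\|w+2\xi\|. \tag{7}$$

In case (a) this is impossible, since $(2-\kappa)\|w\|>5\nu$.

In case (b), we have $\mathbb E\langle w,\zeta\rangle^2=\|w\|^2$ and $\mathbb E\langle w,\zeta\rangle^4\le3\|w\|^4$. By the Paley–Zygmund inequality and symmetry, $\langle w,\zeta\rangle\le-\|w\|/2$ with probability at least $3/32$. On this event,

$$\|w+\xi\|^2-\|w+2\xi\|^2\ge\eta\|w\|-3n\eta^2\ge\eta r/8 .$$

The two norms have sum at most 5. So their difference is at least $r^2/(960n)>2\nu$, which contradicts (7). Since ξ and $-\xi$ have the same law, (6) follows.

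Step III: Summing (6) over all pairs shows that each round deletes, in expectation, at least $3/64$ of $A$. By Step I, the probability of not having stopped after $q$ rounds is at most $(3/\nu)^n(61/64)^q$. Taking the better of (a) and (b) gives the result. □

For arbitrary κ there is exhaustive search.

**Theorem 3.** *For $n<\infty$, one has $D_n(\kappa,r)\le(1+4\kappa)^n\lceil\log_2(1/r)\rceil$.*

**Proof.** Suppose that a ball of radius $s$ is known to contain $x_f$. Query an $s/(2\kappa)$-net of it having at most $(1+4\kappa)^n$ points. By (1), a net point minimizing $G$ lies within $s/2$ of $x_f$. Repeat with the smaller ball. □

## 4. Lower bounds at the threshold √2

The lower bounds of this section use the functions (5). To apply Lemma 3 we need a test for compatibility.

**Lemma 5.** *Let $E$ be a finite dimensional subspace, and let $u,u'\in E$ satisfy $\|u\|=\|u'\|$ and $u'\ne\pm u$. Let $x=x'+x''$, where $x'\in E$, $x''\perp E$ and $\|x'\|\le\theta\|x''\|$ for some $\theta>0$. If*

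$$(1+\theta)\frac{\|u-u'\|}{\|u+u'\|}+\theta\le\sigma,$$

*then $z+u$ and $z+u'$ are compatible at $z+x$ for every $z\in X$.*

**Proof.** By translation we may take $z=0$. Fix $e\in\Sigma$, and let $Q$ be the orthogonal projection onto $e^\perp$. The set $C_e$ contains $e+\sigma(B\cap e^\perp)$. Hence $I_u(x,e)$ contains the interval with center $\langle x-u,e\rangle$ and radius $\sigma\|Q(x-u)\|$. Put

$$w=u-u',\qquad\Delta=\|Q(u-x)\|+\|Q(u'-x)\|.$$

It suffices to prove that $|\langle w,e\rangle|\le\sigma\Delta$.

Write $u+u'-2x=v+\beta w$ with $v\perp w$. Since $u+u'\perp w$, we have $v=(u+u'-2\tilde x)-2x''$, where $\tilde x\in E$ is the component of $x'$ orthogonal to $w$. Therefore $2\|x'\|\le2\theta\|x''\|\le\theta\|v\|$, and

$$|\beta|\,\|w\|\le2\|x'\|\le\theta\|v\|,\qquad\|u+u'\|\le\|v\|+2\|x'\|\le(1+\theta)\|v\|.$$

In particular $v\neq0$. Both $\|Qw\|$ and $\|Q(u+u'-2x)\|$ are at most Δ, so $\|Qv\|\le(1+|\beta|)\Delta$. Bessel's inequality for the orthogonal vectors $v$ and $w$ now gives

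$$|\langle w,e\rangle|\le\|w\|\frac{\|Qv\|}{\|v\|}\le\Big(\frac{\|w\|}{\|v\|}+\theta\Big)\Delta\le\sigma\Delta .\qquad\square$$

We first show that the dimension-free bound of Theorem 1 has the right order as $\kappa\uparrow\sqrt2$.

**Theorem 4.** *Let $q\ge0$ be an integer with $q/(q+1)<\kappa^2-1$. Then $R_n(\kappa,1/2)>q$ for all sufficiently large $n$ and for $n=\infty$. In particular,*

$$\frac{\kappa^2-1}{2-\kappa^2}\le R_\infty(\kappa,1/2)\le D_\infty(\kappa,1/2)\le\Big\lceil\frac5{2-\kappa^2}\Big\rceil\quad\text{for }1\le\kappa<\sqrt2 .$$

*For $\kappa\ge\sqrt2$, one has $R_n(\kappa,1/2)\to\infty$ and $R_\infty(\kappa,1/2)=\infty$.*

**Proof.** Put $k=2q+1$. Choose $\theta>0$ with $(1+\theta)\sqrt{q/(q+1)}+\theta\le\sigma$, and an integer $m>2q(1+\theta^{-2})+2$.

Step I: Consider the complete $m$-ary rooted tree of depth $k$. For large $n$ we can assign orthonormal vectors to its vertices other than the root. For a vertex $v$, let $z_v$ be $k^{-1/2}$ times the sum of the vectors on the path from the root to $v$. If $v$ is not the root, let $v^-$ be its parent, and let $E_v$ be the span of the vectors of $v$ and its descendants.

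Say that $v$ is *exposed* to $x$ if the components $x'\in E_v$ and $x''\perp E_v$ of $x-z_{v^-}$ satisfy $\|x'\|>\theta\|x''\|$. The spaces $E_v$ of siblings are orthogonal. So at most $1+\theta^{-2}$ children of a given vertex are exposed to $x$.

Let $\lambda\neq\lambda'$ be leaves below $v$. The vectors $u=z_\lambda-z_{v^-}$ and $u'=z_{\lambda'}-z_{v^-}$ lie in $E_v$. They have equal norms, at most 1, and $\langle u,u'\rangle\ge1/k$. Thus

$$\frac{\|u-u'\|^2}{\|u+u'\|^2}\le\frac{k-1}{k+1}=\frac q{q+1}.$$

By Lemma 5, $z_\lambda$ and $z_{\lambda'}$ are compatible at every point to which $v$ is not exposed.

Step II: Choose a uniformly random path $v_0,\dots,v_k$ from the root to a leaf. List the unit vectors $z_\lambda$ of all leaves λ by increasing depth of the last common ancestor of λ and $v_k$. Break ties by a fixed order. Let $f$ be given by (5), so that $x_f=z_{v_k}$. For each $t$, the leaves below $v_t$ form a final segment of the list, and the preceding part depends only on $v_t$.

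Fix a deterministic algorithm with $q$ queries. Let $\mathcal E_t$ be the event that, for all $1\le j\le t$, the vertex $v_j$ is not exposed to the $j$th query. We claim that $\mathcal E_t$ is determined by $v_t$, and that on this event so are the first $t$ answers.

Assume this for $t-1$. On $\mathcal E_{t-1}$ the $t$th query depends only on $v_{t-1}$. If $v_t$ is not exposed to it, then Step I and Lemma 3 show that the answer depends only on $v_t$. This proves the claim. It also shows that

$$\Pr(\mathcal E_{t-1}\setminus\mathcal E_t)\le(1+\theta^{-2})/m .$$

On $\mathcal E_q$ the output depends only on $v_q$. The points of leaves below different children of $v_q$ are at distance $\sqrt{2(k-q)/k}>1$. So the output can be correct for at most one of the $m$ equally likely values of $v_{q+1}$. The success probability is therefore at most $(q(1+\theta^{-2})+1)/m<1/2$.

The remaining assertions follow by varying $q$ and applying Theorem 1. □

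As soon as κ exceeds $\sqrt2$, the deterministic complexity becomes exponential.

**Theorem 5.** *For every $\kappa>\sqrt2$ there is $c>0$ such that, for all sufficiently large finite $n$,*

$$D_n(\kappa,1/2)\ge\exp(cn),\qquad R_n(\kappa,1/2)\ge cn .$$

**Proof.** Take $U$, $M$ and $L$ from Lemma 4 with $\theta=\min\{1/10,(\sigma-1)/5\}$. We use the functions (5) given by the orderings of $U$.

Step I: Any two distinct points $u,u'\in U\setminus U_x$ are compatible at $x$. Indeed, let $x'$ be the projection of $x$ onto their span. Then

$$\|x'\|^2\le\frac{\langle x,u\rangle^2+\langle x,u'\rangle^2}{1-\theta^2/2}\le3\theta^2\|x\|^2,$$

so that $\|x'\|\le2\theta\|x-x'\|$. Also $\|u-u'\|/\|u+u'\|\le1+\theta^2$. Lemma 5 applies, because $(1+2\theta)(1+\theta^2)+2\theta\le1+5\theta\le\sigma$.

Step II: Against a deterministic algorithm we build an initial segment of the ordering, starting from the empty one. At a query $x$, append the points of $U_x$ that have not yet been listed. By Step I and Lemma 3, all completions of this segment give the same function $f(x,\cdot)$, and we return it. Earlier answers remain valid.

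After $q\le(M-2)/L$ queries, at least two points are unlisted, and either can be placed last. Their distance exceeds 1, so the output is wrong for one of them. Hence $D_n(\kappa,1/2)>(M-2)/L$.

Step III: Now let the ordering be uniformly random, and fix a deterministic algorithm with queries $x_1,\dots,x_q$. Put $A_0=U$, and let $A_t$ be the set of points in the longest final segment of $A_{t-1}$ disjoint from $U_{x_t}$.

By Step I and Lemma 3, permuting $A_t$ changes neither the first $t$ answers nor the sets $A_1,\dots,A_t$. Condition on these sets and on the part of the list preceding $A_t$. Then the next query, or the output if $t=q$, is fixed, while the ordering of $A_t$ is uniform.

Write $a_t=|A_t|$. If $a_t\ge1$, a union bound over the last $j$ positions gives the conditional estimate $\Pr(a_{t+1}<j)\le Lj/a_t$ for every integer $j\ge0$. Put

$$Y_t=\ln\frac{a_t+1}{a_{t+1}+1}\ge0 .$$

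Then $\Pr(Y_t\ge y)\le2L\exp(-y)$ for $y>0$. This also holds when $a_t=0$, since then $Y_t=0$. Thus $\mathbb EY_t\le1+\ln(2L)$, and Markov's inequality gives

$$\Pr(a_q\le1)\le\frac{q(1+\ln(2L))}{\ln((M+1)/2)} .$$

When $a_q\ge2$, the conditional success probability is at most $1/2$. Success with probability $2/3$ therefore requires $\Pr(a_q\le1)\ge1/3$. It follows that

$$R_n(\kappa,1/2)\ge\frac{\ln((M+1)/2)}{3(1+\ln(2L))}.$$

Since $L$ depends only on κ and $M$ is exponential in $n$, both assertions follow. □

## 5. Lower bounds beyond the threshold 2

To defeat randomized algorithms we construct one admissible function whose answer at each point is consistent with all but boundedly many solutions in $U$. The construction rests on the following inequality. We write $N^{(2)}_e$ for the function $N_e$ with $\kappa=2$.

**Lemma 6.** *Let $u,u'$ be orthonormal, $x\perp u$ and $y\perp u'$. Then for every $e\in\Sigma$,*

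$$N^{(2)}_e(u-x)+N^{(2)}_e(x-y)+N^{(2)}_e(y-u')\ge0 .$$

**Proof.** Write $e=au+bu'+e_0$ with $e_0\perp u,u'$, and put $s=\sqrt{a^2+b^2}$. Define

$$g(\lambda,\mu)=\lambda u+\mu u'+2e_0 .$$

Since $\|e_0\|^2=1-s^2$, this vector satisfies $\|g\|\le2$ and $\langle g,e\rangle\ge1$ whenever

$$|\lambda|,|\mu|\le\sqrt2\,s,\qquad a\lambda+b\mu\ge s^2. \tag{8}$$

Take $\lambda=\sqrt2\,s\operatorname{sgn}a$, $\mu=\sqrt2\,s\operatorname{sgn}b$ and $t=a+b$. The pair $(\lambda,\mu)$ satisfies (8). So does $(t,\mu)$, because $|a\pm b|\le\sqrt2\,s$ and

$$at+b\mu=a^2+ab+\sqrt2\,s|b|\ge a^2+ab+b(b-a)=s^2 .$$

By symmetry, so does $(\lambda,t)$. Put $g_1=g(t,\mu)$, $g_2=g(\lambda,\mu)$ and $g_3=g(\lambda,t)$. The sum in the statement is at least

$$\langle g_1,u-x\rangle+\langle g_2,x-y\rangle+\langle g_3,y-u'\rangle=t-t+\langle g_2-g_1,x\rangle+\langle g_3-g_2,y\rangle .$$

This is zero, since $g_2-g_1$ is a multiple of $u$ and $g_3-g_2$ is a multiple of $u'$. □

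**Theorem 6.** *For every $\kappa>2$ there is $c>0$ such that $R_n(\kappa,1/2)\ge\exp(cn)$ for all sufficiently large finite $n$.*

**Proof.** By monotonicity in κ we may assume that $\kappa=2+3\tau$ with $0<\tau\le1$. If $\|g\|\le2$ and $\langle g,e\rangle\ge1$, then $(1+\tau)g+\tau B\subset C_e$. Hence

$$N_e(v)\ge(1+\tau)N^{(2)}_e(v)+\tau\|v\|. \tag{9}$$

Take $U$, $M$ and $L$ from Lemma 4 with $\theta=\tau/52$.

Step I: We show that, for all $x,y\in X$, $e\in\Sigma$, $u\in U\setminus U_x$ and $u'\in U\setminus U_y$,

$$N_e(u-x)+N_e(x-y)+N_e(y-u')\ge0. \tag{10}$$

For $u=u'$ this is subadditivity. Let $u\ne u'$, and put

$$\Lambda=\|u-x\|+\|x-y\|+\|y-u'\|.$$

Then $\Lambda>1$ and $\|x\|,\|y\|\le2\Lambda$.

Let $\bar u'$ be the normalized component of $u'$ orthogonal to $u$. Let $\bar x$ and $\bar y$ be the projections of $x$ onto $u^\perp$ and of $y$ onto $(\bar u')^\perp$. Then

$$\|\bar u'-u'\|\le\theta,\qquad\|\bar x-x\|\le\theta\|x\|,\qquad\|\bar y-y\|\le2\theta\|y\| .$$

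Apply Lemma 6 to $u,\bar u',\bar x,\bar y$. As $N^{(2)}_e$ is 2-Lipschitz,

$$N^{(2)}_e(u-x)+N^{(2)}_e(x-y)+N^{(2)}_e(y-u')\ge-2\theta(2\|x\|+4\|y\|+1)\ge-26\,\theta\Lambda .$$

By (9), the left side of (10) is at least $(\tau-52\theta)\Lambda=0$.

Step II: In the manner of McShane [12], define

$$\varphi(x,e)=\inf\{N_e(x-y)+N_e(y-u'):\ y\in X,\ u'\in U\setminus U_y\}.$$

By (9), $N_e(y)+N_e(-y)\ge2\tau\|y\|$. So each term of the infimum is at least $2\tau\|y\|-\kappa(1+\|x\|)$. The choice $y=0$ is allowed and gives at most $\kappa(1+\|x\|)$. Thus φ is finite, and for every $e$ the infimum may be restricted to $\|y\|\le\kappa(1+\|x\|)/\tau$.

By (3), $\varphi(x,\cdot)$ is therefore Lipschitz. By subadditivity φ satisfies (4), so it is κ-Lipschitz in $x$. Hence φ is continuous.

Let $u\in U\setminus U_x$. The choice $(y,u')=(x,u)$ gives $\varphi(x,e)\le N_e(x-u)$, and (10) gives $\varphi(x,e)\ge-N_e(u-x)$. That is, $\varphi(x,e)\in I_u(x,e)$.

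Since $N_{-e}(v)=N_e(-v)$, the function $-\varphi(x,-e)$ also satisfies (4) and this inclusion. Consequently

$$f_0(x,e)=\tfrac12\big(\varphi(x,e)-\varphi(x,-e)\big)$$

is admissible, and $f_0(x,e)\in I_u(x,e)$ whenever $u\in U\setminus U_x$.

Step III: For $u\in U$ put $f_u=\Pi_uf_0$. By Lemma 2, $f_u\in\mathcal F_\kappa$ has solution $u$. By Step II, $f_u(x,\cdot)=f_0(x,\cdot)$ unless $u\in U_x$.

Run a deterministic algorithm with the answers of $f_0$, and let $x_1,\dots,x_q$ be its queries. If $u\notin U_{x_1}\cup\dots\cup U_{x_q}$, then its run on $f_u$ is identical. The output of this run lies within $1/2$ of at most one point of $U$. So the algorithm succeeds on $f_u$ for at most $qL+1$ of the $M$ points $u$. Taking $u$ uniformly at random, we obtain

$$R_n(\kappa,1/2)\ge\frac{2M/3-1}{L},$$

which is exponential in $n$. □

Theorems 1–6 give every entry of the table in the introduction. In particular, we have the following result.

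**Corollary 1.** *Fix $\kappa\ge1$ and $0<r\le1/2$. Then:*

*(i) each of $D_n(\kappa,r)$ and $R_n(\kappa,r)$ is bounded in $n$ if and only if $\kappa<\sqrt2$;*

*(ii) $D_n(\kappa,r)$ is bounded by a polynomial in $n$ if and only if $\kappa\le\sqrt2$;*

*(iii) $R_n(\kappa,r)$ is bounded by a polynomial in $n$ if and only if $\kappa\le2$.*

The exact polynomial orders at $\kappa=\sqrt2$, and the need for the factor $\ln n$ at $\kappa=2$, are not determined here.

**Remark 2.** *The lower bounds do not depend on the moving constraint. Take $p=0$, and replace $S$ by any fixed closed convex set $K\supset B$. Then $x_f$ is still a solution. The last inclusion of Lemma 1 still holds for $x\in K$ and $\delta=0$, since its proof only uses a point $y$ of the segment $[x,x_f]$. Thus the lower bounds of Theorems 4–6 also apply to variational inequalities of the form studied in [6, 10].*

**Remark 3.** *The difficulty does not come from rapid oscillation in the direction either. By (3), every hard function constructed above is Lipschitz in $e$ with constant at most $C_\kappa(1+\|x\|)$, where $C_\kappa$ does not depend on $n$.*
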